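\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,booktabs}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\te}{\theta}
\newcommand{\ga}{\gamma}
\newcommand{\la}{\lambda}
\newcommand{\hal}{\hat{\alpha}}
\newcommand{\hga}{\hat{\gamma}}
\newcommand{\bbe}{\bar{\beta}}
\newcommand{\bte}{\bar{\theta}}
\DeclareMathOperator{\mtr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}

\title{Sketching on Data Partitions for OLS Regression\\
without the Divergence Penalty}
\author{Claude}
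\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies ordinary least squares (OLS) regression with $d$
features when each of $k$ workers holds $p$ points and compresses them
to $m$ rows with a Gaussian sketch. Yang, Garner, Shafaei and Lan
computed the fixed design excess loss of averaging the local solutions.
Their formula needs $m>d+1$ and grows without bound with the divergence
between subset covariances. We show that both limitations disappear if
the same sketches are orthonormalized and pooled. For every design and
every even partition, the excess loss of the pooled estimator lies
between the values of one deterministic function at $m+3$ and at
$m-3$. In particular, it is at most $\sigma^2 d\,(p-m+3)/(m-3-\tau)$
for $m>\tau+3$, where $\tau$ is the largest total leverage of a subset.
Every design has a partition with $\tau\le d/k+1$. The loss is strictly
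below that of averaging, whether the averaged sketches come from the
subsets or from all data. It is also minimax optimal among all
data-oblivious sketches of the subsets and all estimators.
\end{abstract}

\section{Introduction}

In distributed sketching, several workers compress a regression problem
with random matrices and their outputs are merged into one estimator.
Bartan and Pilanci \cite{bartan} found the exact excess loss of
averaging $k$ local solutions when every worker sketches all data.
Yang, Garner, Shafaei and Lan \cite{yang} did the same when every worker
sketches only its own subset, which is $k$ times cheaper. Their loss
depends on a divergence $D$ between subset covariances, and they
interpret it as a tradeoff between cost and accuracy.

That result has two limitations. The divergence can be arbitrarily
large, and each worker needs more than $d+1$ rows however many workers
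there are. Both come from averaging. We keep the model, the partition
and the random matrices of \cite{yang}, orthonormalize each sketch, and
solve one least squares problem on the pooled sketches. We characterize
the excess loss of this estimator for every design, up to a shift of
three in the sketch size. In the resulting upper bound, $D$ is replaced
by its minimum value $d$, and the number of rows a worker needs drops
from $d$ to about $d/k$ under a balanced partition. We also prove that no
other oblivious sketch of the subsets or merging rule does better. The
price is communication: a worker returns its sketch instead of a vector.

Parts of this picture are known. Scalar weights for averaging are
optimized in \cite{dobriban}, and weighting by local covariances is
standard (e.g., \cite{lin}); the latter removes $D$ but still needs
$m>d+1$ for full rank subsets. Epperly and Webber \cite{epperly} found the
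exact loss of one unpartitioned orthonormal sketch and proved that it is
the minimax embedding. Pooling Gaussian sketches of subsets is due to
Srinivasa, Davenport and Romberg \cite{srinivasa}. Their guarantee covers
arbitrary labels, but it has unspecified constants, holds with constant
probability, and sets the sketch sizes by a coherence parameter that can
demand order $d$ rows from every worker even when leverage is balanced.
Fixed point equations like ours are known to describe sums of independent
random projections in the large dimensional limit \cite{couillet}, and
related surrogates for one unpartitioned sketch appear in
\cite{derezinski,lejeune}. Our contribution is a two-sided finite sample
result for any number of subsets, with no assumption on their
covariances.

\section{Preliminaries}

We use the fixed design setting of \cite{yang}. The sample matrix
$X\in\R^{n\times d}$ is fixed and has rank $d$, and
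\begin{equation}
Y=X\al_*+E,
\end{equation}
where $\al_*\in\R^d$ is fixed and $E$ has i.i.d.\ entries of mean zero and
variance $\sigma^2>0$. The rows are split into $k$ subsets $(X_i,Y_i)$ of
$p=n/k$ points each. We do not assume that $X_i$ has full rank, or that
$p\ge d$. Put $L(\al)=\|X\al-Y\|^2$ and let $\hal_*$ be its minimizer. The
excess loss of an estimator $\hal$ is $\E[L(\hal)]-\E[L(\hal_*)]$, with
expectations over both the noise and the sketches.

Let $1\le m\le p$. Let $\tilde S_i\in\R^{m\times n}$ and
$S_i\in\R^{m\times p}$, for $i=1,\ldots,k$, have independent $N(0,1/m)$
entries. The estimators of \cite{bartan} and \cite{yang} are, respectively,
\begin{equation}
\bbe=\frac1k\sum_{i=1}^k\arg\min_\al\|\tilde S_iX\al-\tilde S_iY\|^2,
\qquad
\bte=\frac1k\sum_{i=1}^k\arg\min_\al\|S_iX_i\al-S_iY_i\|^2 .
\end{equation}
The pooled estimator uses the same matrices as $\bte$:
\begin{equation}
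\hga=\arg\min_\al\sum_{i=1}^k\|Q_iX_i\al-Q_iY_i\|^2,
\quad\text{where}\ \ Q_i=(S_iS_i^T)^{-1/2}S_i .
\end{equation}
Denote the three excess losses by $B_\be$, $B_\te$ and $B_\ga$. The matrix
$P_i=Q_i^TQ_i$ projects onto the row space of $S_i$, which is a uniformly
random $m$-dimensional subspace of $\R^p$. Write
\begin{equation}
P=\diag(P_1,\ldots,P_k),\qquad M=X^TPX=\sum_{i=1}^kX_i^TP_iX_i .
\end{equation}
If $M$ is singular with positive probability, we set $B_\ga=\infty$.

\subsection{Subset Leverage Measure}

For weights $w\in(0,1]^k$, define
\begin{equation}
M_w=\sum_{i=1}^kw_iX_i^TX_i,\qquad
\tau_i(w)=w_i\mtr[X_i^TX_iM_w^{-1}] .
\end{equation}
The numbers $\tau_i(w)$ are nonnegative, sum to $d$, and do not change if
$w$ is rescaled. For equal weights we write
\begin{equation}
\tau_i=\mtr[X_i^TX_i(X^TX)^{-1}],\qquad \tau=\max_i\tau_i\in[d/k,\,d].
\end{equation}
Thus $\tau_i$ is the sum of the usual leverage scores of the points in
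subset $i$. Next, let
\begin{equation}
\mu_i(w)=p\,w_i+(1-w_i)\,\tau_i(w),\qquad
\W(s)=\{w\in(0,1]^k:\ \mu_i(w)\le s\text{ for all }i\}.
\end{equation}
One may read $\mu_i(w)$ as the number of sketch rows that subset $i$ needs
in order to act as if it were kept whole with weight $w_i$. The function
that characterizes the loss is
\begin{equation}
F(s)=\inf_{w\in\W(s)}\mtr[X^TXM_w^{-1}]-d ,
\end{equation}
with $F(s)=\infty$ if $\W(s)$ is empty. It is nonincreasing and vanishes
for $s\ge p$. The next lemma evaluates it through $k$ scalar equations and
bounds it in closed form.

\begin{lemma}
\label{lem:F}
Let $s<p$.
\begin{enumerate}[label=(\alph*)]
\item If $\W(s)$ is nonempty, it has a coordinatewise greatest element
$w^*$, and $\mu_i(w^*)=s$ for all $i$. The numbers $\tau_i^*=\tau_i(w^*)$
are smaller than $s$, and
\[
F(s)=(p-s)\sum_{i=1}^k\frac{\tau_i^*}{s-\tau_i^*}\ \ge\ \frac{p-s}{s-d/k}\,d .
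\]
\item If $s>\tau$, then $\W(s)$ is nonempty and
$F(s)\le(p-s)\sum_{i=1}^k\frac{\tau_i}{s-\tau_i}$.
\item If $\tau<s\le s'$, then $d+F(s)\le\frac{s'-\tau}{s-\tau}\,(d+F(s'))$.
\end{enumerate}
\end{lemma}

When all $\tau_i$ equal $d/k$, the bounds in (a) and (b) coincide. In that
case $F(s)$ does not depend on how the subset covariances differ.

\section{Main Results}

We start from the known losses of the two averaged estimators.

\begin{theorem}[\cite{bartan,yang}]
\label{thm:prior}
If $p\ge m>d+1$ and every $X_i$ has rank $d$, then
\begin{equation}
B_\be=\sigma^2\frac{p-d/k}{m-d-1}\,d,\qquad
B_\te=\sigma^2\frac{p-d}{m-d-1}\,D+\sigma^2(D-d),
\end{equation}
where $D=k^{-2}\sum_{i,j}\mtr[(X_i^TX_i)(X_j^TX_j)^{-1}]\ge d$.
\end{theorem}

The pooled estimator satisfies the following.

\begin{theorem}
\label{thm:main}
For every $X$ of rank $d$, every even partition and every $1\le m\le p$,
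\begin{equation}
\label{eq:main}
\sigma^2F(m+3)\ \le\ B_\ga\ \le\ \sigma^2F(m-3).
\end{equation}
In particular, for $m>\tau+3$,
\begin{equation}
\label{eq:explicit}
\sigma^2\frac{p-m-3}{m+3-d/k}\,d\ \le\ B_\ga\ \le\
\sigma^2\sum_{i=1}^k\frac{p-m+3}{m-3-\tau_i}\,\tau_i\ \le\
\sigma^2\frac{p-m+3}{m-3-\tau}\,d .
\end{equation}
Moreover, if $r=\max_i\rank X_i$ and $m>r+1$, then
\begin{equation}
\label{eq:rank}
B_\ga\le\sigma^2\frac{p-m}{m-r-1}\,d,\quad\text{with equality if } kr=d .
\end{equation}
\end{theorem}

The substance of the theorem is (\ref{eq:main}) and (\ref{eq:explicit}).
Bound (\ref{eq:rank}) is a short consequence of covariance weighting and
the single sketch formula in \cite{epperly}, and it covers very unbalanced
partitions. We note four implications.
\begin{itemize}
\item[(i)] Whenever Theorem \ref{thm:prior} applies,
$B_\ga<\min(B_\te,B_\be)$. This follows from (\ref{eq:rank}) with $r=d$,
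since $p-m<p-d$ and $D\ge d$.

\item[(ii)] Divergence is not penalized. Suppose $k\ge2$ divides $d$ and
$X_i^TX_i=\epsilon I_d+(1-k\epsilon)\Pi_i$, where the $\Pi_i$ are coordinate
projections of rank $d/k$ that sum to $I_d$. As $\epsilon\to0$, both $D$
and $B_\te$ tend to infinity, while $\tau=d/k$ and (\ref{eq:explicit}) does
not change.

\item[(iii)] The denominator $m-d-1$ becomes $m-\tau-3$. This helps even
when $D=d$. For $k\ge2$ equal covariances, large $d$ and $m=d+2$, the loss
falls by a factor of order $d$. The theorem also covers $\tau+3<m\le d+1$,
where Theorem \ref{thm:prior} does not apply.

\item[(iv)] The two sides of (\ref{eq:main}) are close. If
$\tau+3<m\le p/2-3$, then $F(m+3)\ge d$ by Lemma \ref{lem:F}(a), so their
ratio is at most $1+12/(m-3-\tau)$ by Lemma \ref{lem:F}(c). The equality
case of (\ref{eq:rank}) with large $p$ shows that the shift in the upper
bound cannot be less than one. We do not know the best shift.
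\end{itemize}

Unlike $D$, the quantity $\tau$ can be brought close to its minimum for
every design.

\begin{remark}
\label{rem:partition}
Every $X$ has an even partition with $\tau\le d/k+1$. For this partition
and $km>d+4k$,
\begin{equation}
\label{eq:balanced}
B_\ga\le\sigma^2\frac{n-km+3k}{km-4k-d}\,d .
\end{equation}
For $\delta\in(0,1)$, a uniformly random even partition has
$\tau\le\big(\sqrt{d/k}+\sqrt{\ln(k/\delta)}\big)^2$ with probability at
least $1-\delta$.
\end{remark}

The first partition is built from the leverage scores, and the random one
needs no computation on the data. In contrast, a single point of leverage
one makes all subsets but its own rank deficient, under every partition.

It is useful to compare (\ref{eq:balanced}) with the optimal sketch of the
entire data set. With $N>d+1$ rows, its excess loss in our setting is
$\sigma^2\frac{n-N}{N-d-1}d$ \cite[Theorems 2.1 and 2.2]{epperly}. For
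$N=k(m-4)$, this exceeds the right side of (\ref{eq:balanced}). So for
every design, four extra rows per worker make up for the restriction to
subsets, once the partition is balanced.

Our last result shows that $B_\ga$ is the minimax loss of sketching on a
partition. Let $\mathcal X$ be the set of designs whose subsets are
$O_1X_1,\ldots,O_kX_k$ for orthogonal $O_i\in\R^{p\times p}$. These are the
designs with the same subset covariances as $X$. They all have the same
$B_\ga$, by rotation invariance of the sketches.

\begin{theorem}
\label{thm:minimax}
Let the noise be Gaussian. Let $R_1,\ldots,R_k\in\R^{m\times p}$ be random
matrices with any joint distribution, drawn independently of the design
and the labels. Let $\hal$ be any measurable function of the design, the
matrices $R_i$ and the vectors $R_iY_i$. Then
\begin{equation}
\sup_{X'\in\mathcal X,\ \al_*\in\R^d}
\Big(\E[L(\hal)]-\E[L(\hal_*)]\Big)\ \ge\ B_\ga ,
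\end{equation}
where the labels and the loss on the left are formed from the design $X'$.
\end{theorem}

Hence (\ref{eq:main}) characterizes the best achievable loss for each list
of subset covariances, even against estimators that know the whole design.

\section{Proof Sketches}

This section outlines the arguments. Complete proofs are in the appendices.

\subsection{Theorem \ref{thm:main}}

We may assume $X^TX=I_d$. Then $B_\ga=\sigma^2(\E\mtr M^{-1}-d)$
(Claim \ref{c:loss}). The matrix $M$ is a sum of independent terms with
unrelated covariances, each of which may be singular, so the inverse
Wishart formula behind Theorem \ref{thm:prior} is not available. We instead
study
\begin{equation}
J_K(S)=S^T(SKS^T)^{-1}S,\quad\text{where}\ \ S=\diag(S_1,\ldots,S_k),
\end{equation}
for a general positive definite $K\in\R^{n\times n}$. There are three steps.

First, let $T$ be a block diagonal Gaussian matrix with $m-2$ rows per
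block, reweighted by $\det(TKT^T)$. We show that its row space is
stochastically smaller than that of $S$ (Claims \ref{c:one} and
\ref{c:many}), which gives $\E J_K(S)\succeq\E J_K(T)$. The comparison is
made one block at a time, so the cost stays at two rows per block for any $k$.

Second, $\E J_K(T)$ is a ratio of coefficients of a stable polynomial
(Claim \ref{c:coef}). We extract the coefficients one variable at a time
and show that no logarithmic derivative decreases (Claims \ref{c:darroch}
and \ref{c:barrier}). This costs one more row and yields
$\E J_K(S)\succeq(K+Z)^{-1}$ for suitable diagonal $Z$.

Third, the orthogonal complement of the row space of $S$ is a random
subspace of the same kind. Applying the inequality to it, with $K^{-1}$ in
place of $K$, gives the reverse bound (Claim \ref{c:sandwich}).

Taking $K=I_n+XX^T/\la$ turns these into bounds on $\E(\la I_d+M)^{-1}$
(Claim \ref{c:ridge}), and letting $\la\to0$ gives (\ref{eq:main})
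(Claim \ref{c:limit}). Lemma \ref{lem:F} then gives (\ref{eq:explicit}),
and Claim \ref{c:rank} gives (\ref{eq:rank}).

\subsection{Theorem \ref{thm:minimax}}

We put a wide Gaussian prior on $\al_*$ and compute the Bayes excess loss
for fixed sketches (Claim \ref{c:bayes}). We then rotate each subset by an
independent uniformly random orthogonal matrix, which makes any oblivious
sketches act like $P_1,\ldots,P_k$. This is the symmetrization idea of
\cite{epperly}, applied to each subset.

\section{Numerical Results}

Table \ref{tab:values} evaluates the formulas above; it is not a
simulation. We take $k=20$ and the dimensions $n=100000$, $d=52$ of the
largest data set in \cite{yang}, whose experiments use $m=d+2=54$. The
column for $B_\te$ assumes its most favorable case $D=d$. The bounds on
$B_\ga$ come from (\ref{eq:explicit}) and (\ref{eq:balanced}), and hold for
every design under the first partition in Remark \ref{rem:partition}.

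\begin{table}[h!]
\centering
\begin{tabular}{rrrrr}
\toprule
$m$ & $B_\be$ & $B_\te$ at $D=d$ & $B_\ga$ at least & $B_\ga$ at most\\
\midrule
13 & -- & -- & 19340 & 40544\\
26 & -- & -- & 9791 & 13341\\
54 & 259865 & 257296 & 4724 & 5430\\
104 & 5095 & 5045 & 2437 & 2616\\
\bottomrule
\end{tabular}
\caption{Excess Loss in Units of $\sigma^2$ (a dash means that the local
solutions are not unique)}
\label{tab:values}
\end{table}

The costs compare as follows.
\begin{itemize}
\item For $\bbe$, a worker spends $O(mnd)$ time and returns $d$ numbers.
\item For $\bte$, a worker spends $O(mpd)$ time and returns $d$ numbers.
\item For $\hga$, a worker spends $O(mp(d+m))$ time and returns $m(d+1)$
numbers. The final solve takes $O(kmd^2)$ time.
\end{itemize}
For $m=O(d)$, the last two have the same order of cost per worker. The
range $m\ll d$ is the most relevant one, because a Gaussian sketch with
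$m\ge d$ rows costs as much as forming $X_i^TX_i$ exactly. For $k\le d$,
Remark \ref{rem:partition} allows $m=O(d/k)$. A worker then spends
$O(nd^2/k^2)$ time, which is a factor of order $k$ less than at any sketch
size allowed by Theorem \ref{thm:prior}.

\begin{thebibliography}{99}

\bibitem{bartan}
B.~Bartan and M.~Pilanci.
Distributed sketching for randomized optimization: Exact characterization,
concentration, and lower bounds.
\emph{IEEE Transactions on Information Theory}, 69, 2023.

\bibitem{couillet}
R.~Couillet, J.~Hoydis, and M.~Debbah.
Random beamforming over quasi-static and fading channels: A deterministic
equivalent approach. arXiv:1011.3717, 2010.

\bibitem{darroch}
J.~N. Darroch.
On the distribution of the number of successes in independent trials.
\emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem{derezinski}
M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney.
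Precise expressions for random projections: Low-rank approximation and
randomized Newton. arXiv:2006.10653, 2020.

\bibitem{dwh}
M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu.
Unbiased estimators for random design regression.
\emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem{dobriban}
E.~Dobriban and Y.~Sheng.
Distributed linear regression by averaging.
\emph{Annals of Statistics}, 49, 2021.

\bibitem{epperly}
E.~N. Epperly and R.~J. Webber.
Sharp analysis of sketched least squares and randomized low-rank
approximation. arXiv:2605.19096, 2026.

\bibitem{hmt}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing
approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

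\bibitem{lejeune}
D.~LeJeune, P.~Patil, H.~Javadi, R.~G. Baraniuk, and R.~J. Tibshirani.
Asymptotics of the sketched pseudoinverse. arXiv:2211.03751, 2022.

\bibitem{lin}
N.~Lin and R.~Xi.
Aggregated estimating equation estimation.
\emph{Statistics and Its Interface}, 4, 2011.

\bibitem{mss}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: Mixed characteristic polynomials and the
Kadison--Singer problem. \emph{Annals of Mathematics}, 182, 2015.

\bibitem{rs}
M.~Ravichandran and N.~Srivastava.
Asymptotically optimal multi-paving.
\emph{International Mathematics Research Notices}, 2021.

\bibitem{srinivasa}
R.~S. Srinivasa, M.~A. Davenport, and J.~Romberg.
Localized sketching for matrix multiplication and ridge regression.
arXiv:2003.09097, 2020.

\bibitem{wagner}
D.~G. Wagner.
Multivariate stable polynomials: Theory and applications.
\emph{Bulletin of the American Mathematical Society}, 48, 2011.

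\bibitem{yang}
L.~Yang, B.~S. Garner, S.~Shafaei, and C.~Lan.
Distributed sketching on data partitions for OLS regression.
arXiv:2607.07888, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Supporting Claims for Theorem \ref{thm:main}}

Replacing $X$ by $X(X^TX)^{-1/2}$ only reparametrizes the problem, and it
changes none of $B_\ga$, $\tau_i(w)$, $F$ and $r$. We therefore assume
$X^TX=I_d$ in this appendix. We set $\mtr M^{-1}=\infty$ when $M$ is
singular. A standard Gaussian matrix has i.i.d.\ $N(0,1)$ entries. Only the
row spaces of the $S_i$ matter, so we take them to be standard Gaussian.
For an $n\times n$ matrix $A$, let $\mtr_iA$ be the trace of its $i$-th
diagonal $p\times p$ block. For a vector $z$ of length $k$, let
$Z_z=\diag(z_1I_p,\ldots,z_kI_p)$. The coefficient of $t^q$ in a polynomial
$f$ is written $[t^q]f$.

\begin{claim}
\label{c:loss}
$B_\ga=\sigma^2(\E\mtr M^{-1}-d)$.
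\end{claim}
\begin{proof}
If $M$ is singular with positive probability, both sides are infinite.
Otherwise $\hga=M^{-1}X^TPY$ and $\hal_*=X^TY$, so $\hga-\hal_*=AE$ with
$A=M^{-1}X^TP-X^T$. Since $P^2=P$, we have $AA^T=M^{-1}-I_d$. The normal
equations give $L(\al)-L(\hal_*)=\|\al-\hal_*\|^2$ for all $\al$. Hence the
excess loss given the sketches is $\sigma^2\mtr[AA^T]$, and the claim
follows by averaging over them.
\end{proof}

Let $K\in\R^{n\times n}$ be positive definite. If the rows of $T$ form a
basis of a subspace $V\subseteq\R^n$, put
$J_K(V)=J_K(T)=T^T(TKT^T)^{-1}T$.

\begin{claim}
\label{c:J}
The matrix $J_K(V)$ does not depend on the basis, and the following hold:
\begin{enumerate}[label=(\alph*)]
\item If $V\subseteq V'$, then $0\preceq J_K(V)\preceq J_K(V')\preceq K^{-1}$.
\item $J_K(V)=K^{-1}-K^{-1}J_{K^{-1}}(V^\perp)K^{-1}$.
\end{enumerate}
\end{claim}
\begin{proof}
The matrix $K^{1/2}J_K(V)K^{1/2}$ is the orthogonal projection onto
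$K^{1/2}V$. This gives the first statement and (a). The orthogonal
complement of $K^{1/2}V$ is $K^{-1/2}V^\perp$, so
$K^{1/2}J_K(V)K^{1/2}+K^{-1/2}J_{K^{-1}}(V^\perp)K^{-1/2}=I_n$, which is (b).
\end{proof}

Call a bounded measurable function $\psi$ of a subspace \emph{increasing}
if $\psi(V)\le\psi(V')$ whenever $V\subseteq V'$. For a matrix $T$, let
$\psi(T)$ be the value at its row space. In Claims
\ref{c:one}--\ref{c:coef}, we assume $m\ge3$ and put $m'=m-2$. The next
proof combines two familiar devices. Reweighting by a determinant adds two
degrees of freedom to a Wishart matrix, as in \cite{dwh}, and multiplying a
sketch by the pseudoinverse of one of its blocks selects a convenient
subspace, as in \cite{hmt}.

\begin{claim}
\label{c:one}
Let $C\in\R^{p\times p}$ be positive definite. Let $T\in\R^{m'\times p}$
have density proportional to $\det(TCT^T)$ with respect to the standard
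Gaussian law, and let $G\in\R^{m\times p}$ be standard Gaussian. Then
$\E\psi(T)\le\E\psi(G)$ for every increasing $\psi$.
\end{claim}
\begin{proof}
By rotation invariance we may assume $C=\diag(c_1,\ldots,c_p)$. Let $T_I$
consist of the columns of $T$ indexed by $I$. The Cauchy--Binet formula gives
\begin{equation}
\det(TCT^T)=\sum_{|I|=m'}\Big(\prod_{l\in I}c_l\Big)\det(T_I)^2 .
\end{equation}
So the law of $T$ is a mixture of the laws with densities proportional to
$\det(T_I)^2$, and it suffices to treat one of them, say
$I=\{1,\ldots,m'\}$. Write $T=[T_I,T']$ and $G=[G_I,G']$.

The row space of $T$ is that of $[I_{m'},\,T_I^{-1}T']$. The block $T'$ is
standard Gaussian and independent of $T_I$. Hence, given $T_I$, the columns
of $T_I^{-1}T'$ are i.i.d.\ $N(0,(T_I^TT_I)^{-1})$. The density of an
$m'\times m'$ standard Wishart matrix $A$ with $\nu\ge m'$ degrees of
freedom is proportional to $\det(A)^{(\nu-m'-1)/2}e^{-\mtr A/2}$. The weight
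$\det(T_I)^2=\det(T_I^TT_I)$ therefore makes $T_I^TT_I$ Wishart with
$m'+2=m$ degrees of freedom.

Now let $G_I^+=(G_I^TG_I)^{-1}G_I^T$. The row space of $G$ contains that of
$G_I^+G=[I_{m'},\,G_I^+G']$. Given $G_I$, the columns of $G_I^+G'$ are
i.i.d.\ $N(0,(G_I^TG_I)^{-1})$, and $G_I^TG_I$ is also Wishart with $m$
degrees of freedom. So $G_I^+G'$ and $T_I^{-1}T'$ have the same law, and
$\E\psi(T)=\E\psi(G_I^+G)\le\E\psi(G)$.
\end{proof}

From now on, $T=\diag(T_1,\ldots,T_k)$ with $T_i\in\R^{m'\times p}$. We
write $\E_0$ for expectation when the $T_i$ are independent standard
Gaussian matrices, and $\E_K$ when this law is reweighted in proportion to
$\det(TKT^T)$.

\begin{claim}
\label{c:many}
$\E J_K(S)\succeq\E_KJ_K(T)$.
\end{claim}
\begin{proof}
We first find the conditional law of one block under $\E_K$. Let $T_{-j}$
consist of the rows of $T$ outside block $j$. Taking a Schur complement,
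\begin{equation}
\det(TKT^T)=\det(T_{-j}KT_{-j}^T)\,\det(T_jCT_j^T),
\end{equation}
where $C$ is the $j$-th diagonal block of $K-KJ_K(T_{-j})K$ (and $C=K$ if
$k=1$). For a nonzero $x\in\R^n$ supported on block $j$, the quadratic form
of this matrix at $x$ is the minimum of $(x-y)^TK(x-y)$ over $y$ in the row
space of $T_{-j}$. That space does not contain $x$, so $C$ is positive
definite. Thus, given the other blocks, $T_j$ has a law of the form in
Claim \ref{c:one}.

Fix $v\in\R^n$ and let $\psi(V)=v^TJ_K(V)v$, which is increasing by Claim
\ref{c:J}(a). Draw $T$ from the reweighted law and $S$ independently of it,
and put
\begin{equation}
\Psi_j=\E\,\psi\big(\diag(S_1,\ldots,S_j,T_{j+1},\ldots,T_k)\big),
\qquad j=0,\ldots,k .
\end{equation}
Condition on all $S_i$ and $T_i$ with $i\ne j$. Then $\psi$ becomes an
increasing function of the row space in block $j$, and Claim \ref{c:one}
shows that replacing $T_j$ by $S_j$ does not decrease its conditional mean.
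Hence $\Psi_{j-1}\le\Psi_j$ for every $j$, and $\Psi_0\le\Psi_k$ is the claim.
\end{proof}

Fix $v\in\R^n$ and let $q=p-m'$. Define the polynomials
\begin{equation}
h_0(z_0,z_1,\ldots,z_k)=\det(K+z_0vv^T+Z_z),\qquad
h_j=[z_j^q]\,h_{j-1}\quad(j=1,\ldots,k),
\end{equation}
where $z=(z_1,\ldots,z_k)$. Thus $h_j$ is a polynomial in
$z_0,z_{j+1},\ldots,z_k$.

\begin{claim}
\label{c:coef}
$\E_K[v^TJ_K(T)v]=h_k'(0)/h_k(0)$.
\end{claim}
\begin{proof}
For any $A\in\R^{n\times n}$, the Cauchy--Binet formula gives
$\det(TAT^T)=\sum_{I,I'}\det T_I\det A_{II'}\det T_{I'}$, over sets of size
$km'$. The minor $\det T_I$ vanishes unless $I$ has exactly $m'$ indices in
every block, and then $\E_0\det(T_I)^2=(m'!)^k$. If $I\ne I'$, changing the
sign of a column in $I\setminus I'$ shows that $\E_0\det T_I\det T_{I'}=0$.
Hence $\E_0\det(TAT^T)$ is $(m'!)^k$ times the sum of the principal minors
of $A$ with $m'$ indices in every block. This sum is the coefficient of
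$(z_1\cdots z_k)^q$ in $\det(A+Z_z)$. Taking $A=K+z_0vv^T$ and using the
matrix determinant lemma,
\begin{equation}
(m'!)^k\,h_k(z_0)=\E_0\big[\det(TKT^T)\,\big(1+z_0\,v^TJ_K(T)v\big)\big].
\end{equation}
Dividing the linear coefficient by the constant one proves the claim.
\end{proof}

The next claim is a form of Darroch's theorem on the mode of a sum of
Bernoulli variables \cite{darroch}. We include a short proof.

\begin{claim}
\label{c:darroch}
Let $f(t)=c\prod_l(t+b_l)$ with $c>0$ and all $b_l>0$. Let $a>0$ and let
$j\ge0$ be an integer. If $\sum_l\frac a{a+b_l}\ge j$, then
$[t^{j-1}]f\le a\,[t^j]f$.
\end{claim}
\begin{proof}
Let $N$ be a sum of independent Bernoulli variables with means
$\pi_l=a/(a+b_l)$. Then $\Pr(N=j)=a^j\,[t^j]f/f(a)$, so we must show that
$\E N\ge j$ implies $\Pr(N=j)\ge\Pr(N=j-1)$. This is clear for $j=0$, and
we use induction on $j$. Let $N_l$ be the sum without its $l$-th term.
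Since $\E N_l\ge j-1$, the induction hypothesis gives
\begin{equation}
\Pr(N=j-1)=\pi_l\Pr(N_l=j-2)+(1-\pi_l)\Pr(N_l=j-1)\le\Pr(N_l=j-1).
\end{equation}
Therefore
$j\Pr(N=j)=\sum_l\pi_l\Pr(N_l=j-1)\ge\E N\cdot\Pr(N=j-1)\ge j\Pr(N=j-1)$.
\end{proof}

A polynomial is \emph{stable} if it does not vanish when all its variables
have positive imaginary part. We use the standard fact that differentiating
a stable polynomial, or setting one of its variables to a real number,
gives a polynomial that is stable or identically zero
\cite[Lemma 2.4]{wagner}. The following argument adapts the multivariate
barrier method of \cite{mss}; see \cite{rs} for its use with repeated
derivatives.

\begin{claim}
\label{c:barrier}
Let $a\in(0,\infty)^k$ satisfy $a_i\mtr_i(K+Z_a)^{-1}\ge q+1$ for all $i$.
Then $h_k'(0)/h_k(0)\ge v^T(K+Z_a)^{-1}v$.
\end{claim}
\begin{proof}
If all variables have positive imaginary part, then $K+z_0vv^T+Z_z$ has a
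positive definite imaginary part and is invertible. So $h_0$ is stable. It
has degree at most $p$ in each of $z_1,\ldots,z_k$. At $z_0=0$, every
monomial with exponents between $0$ and $p$ has a positive coefficient,
namely a sum of principal minors of $K$. A coefficient is extracted by
differentiating and setting the variable to zero, so every $h_j$ is nonzero
and stable.

Put $a_0=0$. For $i\in\{0,j+1,\ldots,k\}$, let $\phi_{j,i}$ be the value of
$(\partial_{z_i}h_j)/h_j$ at $(a_0,a_{j+1},\ldots,a_k)$. Then
\begin{equation}
\phi_{0,0}=v^T(K+Z_a)^{-1}v,\qquad
\phi_{0,i}=\mtr_i(K+Z_a)^{-1}\ \ (i\ge1),\qquad
\phi_{k,0}=h_k'(0)/h_k(0).
\end{equation}
It suffices to prove, by induction on $j=1,\ldots,k$, that
\begin{equation}
\label{eq:step}
\phi_{j,i}\ge\phi_{j-1,i}\qquad\text{for all } i\in\{0,j+1,\ldots,k\}.
\end{equation}
The earlier steps give $a_j\phi_{j-1,j}\ge a_j\phi_{0,j}\ge q+1$.

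Fix $i$. In $h_{j-1}$, set $z_j=t$, $z_i=a_i+u$, and every other variable
$z_l$ to $a_l$. This gives a stable polynomial $H(t,u)$ with real
coefficients. Let $f(t)=H(t,0)$ and $g(t)=\partial_uH(t,0)$, so that
\begin{equation}
\phi_{j-1,j}=\frac{f'(a_j)}{f(a_j)},\qquad
\phi_{j-1,i}=\frac{g(a_j)}{f(a_j)},\qquad
\phi_{j,i}=\frac{[t^q]g}{[t^q]f}.
\end{equation}
The polynomial $f$ is stable, has degree $p$ and has positive coefficients.
Hence $f(t)=c\prod_{l=1}^p(t+b_l)$ with $c>0$ and all $b_l>0$.

If $\im t>0$, every zero $\rho$ of $u\mapsto H(t,u)$ is nonzero and has
$\im\rho\le0$. So $g(t)/f(t)=-\sum_\rho1/\rho$ has nonpositive imaginary
part. It follows that each pole of the real rational function $g/f$ is
simple with positive residue, since otherwise $g/f$ would have positive
imaginary part at some nearby point of the upper half plane. As
$\deg g\le p$, we obtain
\begin{equation}
\label{eq:fractions}
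g=c_0f+\sum_{l=1}^pc_lf_l,\quad\text{where}\ \ f_l(t)=\frac{f(t)}{t+b_l},
\quad c_0\in\R,\quad c_1,\ldots,c_p\ge0 .
\end{equation}
For each $l$,
\begin{equation}
\sum_{l'\ne l}\frac{a_j}{a_j+b_{l'}}
=a_j\phi_{j-1,j}-\frac{a_j}{a_j+b_l}\ge q ,
\end{equation}
so Claim \ref{c:darroch} applies to $f_l$. It gives
$[t^q]f=b_l[t^q]f_l+[t^{q-1}]f_l\le(a_j+b_l)[t^q]f_l$. Together with
(\ref{eq:fractions}),
\begin{equation}
\phi_{j,i}=c_0+\sum_{l=1}^pc_l\frac{[t^q]f_l}{[t^q]f}
\ \ge\ c_0+\sum_{l=1}^p\frac{c_l}{a_j+b_l}=\phi_{j-1,i}.
\end{equation}
This proves (\ref{eq:step}) and the claim.
\end{proof}

\begin{claim}
\label{c:sandwich}
Let $1\le m\le p$, $a\in(0,\infty)^k$ and $e_i=p-a_i\mtr_i(K+Z_a)^{-1}$.
\begin{enumerate}[label=(\alph*)]
\item If $e_i\le m-3$ for all $i$, then $\E J_K(S)\succeq(K+Z_a)^{-1}$.
\item If $e_i\ge m+3$ for all $i$, then $\E J_K(S)\preceq(K+Z_a)^{-1}$.
\end{enumerate}
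\end{claim}
\begin{proof}
Since $0\prec(K+Z_a)^{-1}\prec Z_a^{-1}$, we have $0<e_i<p$. In (a) this
forces $m>3$, and the hypothesis reads
$a_i\mtr_i(K+Z_a)^{-1}\ge p-m+3=q+1$. So (a) follows from Claims
\ref{c:many}, \ref{c:coef} and \ref{c:barrier}.

In (b) we have $p-m>3$. Let $V$ be the row space of $S$. Then $V^\perp$ is
a direct sum of independent uniformly random subspaces of dimension $p-m$,
so it is distributed as the row space of a sketch with $p-m$ rows per
block. The Woodbury identity $(K^{-1}+Z_a^{-1})^{-1}=Z_a-Z_a(K+Z_a)^{-1}Z_a$
gives
\begin{equation}
p-a_i^{-1}\mtr_i(K^{-1}+Z_a^{-1})^{-1}=p-e_i\le(p-m)-3 .
\end{equation}
Part (a), applied to $K^{-1}$ and the numbers $a_i^{-1}$, yields
$\E J_{K^{-1}}(V^\perp)\succeq(K^{-1}+Z_a^{-1})^{-1}$. By Claim
\ref{c:J}(b) and the Woodbury identity again,
\[
\E J_K(V)\preceq K^{-1}-K^{-1}(K^{-1}+Z_a^{-1})^{-1}K^{-1}=(K+Z_a)^{-1}.
\qedhere
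\]
\end{proof}

We now return to regression. For $\la>0$ and $w\in[0,1]^k$, let
\begin{equation}
\mu_i^\la(w)=p\,w_i+(1-w_i)\,w_i\mtr[X_i^TX_i(\la I_d+M_w)^{-1}].
\end{equation}

\begin{claim}
\label{c:ridge}
Let $\la>0$ and $w\in(0,1)^k$. If $\mu_i^\la(w)\le m-3$ for all $i$, then
$\E(\la I_d+M)^{-1}\preceq(\la I_d+M_w)^{-1}$. If $\mu_i^\la(w)\ge m+3$ for
all $i$, the reverse inequality holds.
\end{claim}
\begin{proof}
Take $K=I_n+XX^T/\la$ and $a_i=1/w_i-1$, so that
$K+Z_a=Z_w^{-1}+XX^T/\la$. Using the orthonormal basis
$\diag(Q_1,\ldots,Q_k)$ to compute $J_K(S)$, the Woodbury identity gives
\begin{equation}
\begin{split}
J_K(S)&=P-PX(\la I_d+M)^{-1}X^TP,\\
(K+Z_a)^{-1}&=Z_w-Z_wX(\la I_d+M_w)^{-1}X^TZ_w .
\end{split}
\end{equation}
The second line shows that
$a_i\mtr_i(K+Z_a)^{-1}=(1-w_i)\big(p-w_i\mtr[X_i^TX_i(\la I_d+M_w)^{-1}]\big)$,
that is, $e_i=\mu_i^\la(w)$. Since
$A-A(\la I_d+A)^{-1}A=\la I_d-\la^2(\la I_d+A)^{-1}$ for $A\succeq0$, we
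also have
\begin{equation}
\label{eq:XJX}
\begin{split}
X^TJ_K(S)X&=\la I_d-\la^2(\la I_d+M)^{-1},\\
X^T(K+Z_a)^{-1}X&=\la I_d-\la^2(\la I_d+M_w)^{-1}.
\end{split}
\end{equation}
Both statements now follow from Claim \ref{c:sandwich}.
\end{proof}

\begin{claim}
\label{c:limit}
Bounds (\ref{eq:main}) and (\ref{eq:explicit}) hold.
\end{claim}
\begin{proof}
\textbf{Upper bound.} Let $w\in\W(m-3)$. Every $w_i$ is less than one,
because $w_i=1$ would give $\mu_i(w)=p$. Since $\mu_i^\la(w)\le\mu_i(w)$,
Claim \ref{c:ridge} gives $\E\mtr(\la I_d+M)^{-1}\le\mtr M_w^{-1}$ for all
$\la>0$. By monotone convergence, $\E\mtr M^{-1}\le\mtr M_w^{-1}$. Take the
infimum over $w$ and apply Claim \ref{c:loss}.

\textbf{Lower bound.} Put $s=m+3$ and $\kappa=\E\mtr M^{-1}$. There is
nothing to prove if $s\ge p$ or $\kappa=\infty$, so assume otherwise. For
$\la>0$, the set $\{w\in[0,1]^k:\mu_i^\la(w)\le s\text{ for all }i\}$ is
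compact and contains $0$. Let $w^\la$ maximize $\sum_iw_i$ over it. Each
$w_i^\la$ is less than one because $s<p$. Increasing $w_i$ does not increase
$\mu_j^\la$ for $j\ne i$, so maximality forces $\mu_i^\la(w^\la)=s$ for all
$i$. In particular $w_i^\la>0$. By Claim \ref{c:ridge},
\begin{equation}
\mtr(\la I_d+M_{w^\la})^{-1}\le\E\mtr(\la I_d+M)^{-1}\le\kappa ,
\end{equation}
and hence $\la I_d+M_{w^\la}\succeq I_d/\kappa$. Choose a sequence
$\la\to0$ along which $w^\la$ converges to some $w\in[0,1]^k$. Then $M_w$ is
invertible, and by continuity $\mtr M_w^{-1}\le\kappa$ and
\begin{equation}
p\,w_i+(1-w_i)\,w_i\mtr[X_i^TX_iM_w^{-1}]=s\qquad\text{for all }i .
\end{equation}
These equations force $w_i>0$. So $w\in\W(s)$ and
$F(s)\le\kappa-d=B_\ga/\sigma^2$.

\textbf{Explicit bounds.} The upper bounds in (\ref{eq:explicit}) follow
from Lemma \ref{lem:F}(b) with $s=m-3$. The lower bound is trivial if
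$m+3\ge p$, and otherwise follows from Lemma \ref{lem:F}(a) and (b) with
$s=m+3$.
\end{proof}

\begin{claim}
\label{c:rank}
Statement (\ref{eq:rank}) holds.
\end{claim}
\begin{proof}
Write $X_i=U_iA_i$, where $U_i\in\R^{p\times r}$ has orthonormal columns,
and let $C_i=U_i^TP_iU_i$. We first recall the calculation of $\E C_i^{-1}$
(compare \cite{epperly}). Let $G\in\R^{p\times r}$ be standard Gaussian,
with first $m$ rows $G_1$ and remaining rows $G_2$. By rotation invariance,
$C_i$ is distributed as $(G^TG)^{-1/2}G_1^TG_1(G^TG)^{-1/2}$. Since
$\E(G_1^TG_1)^{-1}=I_r/(m-r-1)$,
\begin{equation}
\E\mtr C_i^{-1}=r+\E\mtr[(G_1^TG_1)^{-1}G_2^TG_2]
=r\Big(1+\frac{p-m}{m-r-1}\Big).
\end{equation}
The law of $C_i$ is invariant under orthogonal conjugation, so
$\E C_i^{-1}=(1+\frac{p-m}{m-r-1})I_r$.

Let $A\in\R^{kr\times d}$ stack the $A_i$ and let $C=\diag(C_1,\ldots,C_k)$.
Then $A^TA=I_d$ and $M=A^TCA$. As in Claim \ref{c:J}(a),
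$A(A^TCA)^{-1}A^T\preceq C^{-1}$, with equality if $A$ is square. Hence
$M^{-1}\preceq A^TC^{-1}A$, with equality if $kr=d$. Take the expected trace
and apply Claim \ref{c:loss}.
\end{proof}

\section{Proof of Lemma \ref{lem:F}}

\begin{proof}
Increasing $w_j$ decreases $M_w^{-1}$ in the Loewner order. So for $j\ne i$,
both $\tau_i(w)$ and $\mu_i(w)$ are nonincreasing in $w_j$.

(a) By this monotonicity, $\W(s)$ is closed under coordinatewise maxima.
Fix $w^0\in\W(s)$ and let $w^*$ maximize $\sum_iw_i$ over the compact set
$\{w\in\W(s):w\ge w^0\}$. For any $w\in\W(s)$, the maximum of $w$ and $w^*$
lies in this set and so equals $w^*$. Thus $w^*$ is the greatest element,
and it attains the infimum defining $F(s)$. Since $s<p$, each $w_i^*$ is
less than one. If $\mu_i(w^*)<s$, we could increase $w_i^*$ slightly and
stay in $\W(s)$. Hence $\mu_i(w^*)=s$, which can be written as
\begin{equation}
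\label{eq:wstar}
(1-w_i^*)(p-\tau_i^*)=p-s\qquad\text{or}\qquad
w_i^*(p-\tau_i^*)=s-\tau_i^* .
\end{equation}
The first form gives $\tau_i^*<p$, and then the second gives $\tau_i^*<s$.
Since $\mtr[X^TXM_w^{-1}]=\sum_i\tau_i(w)/w_i$ and $\sum_i\tau_i^*=d$,
\begin{equation}
F(s)=\sum_{i=1}^k\tau_i^*\,\frac{1-w_i^*}{w_i^*}
=(p-s)\sum_{i=1}^k\frac{\tau_i^*}{s-\tau_i^*}.
\end{equation}
The lower bound is Jensen's inequality for the convex function $x/(s-x)$ on
$[0,s)$.

(b) The constant vector with entries $c=(s-\tau)/(p-\tau)$ has
$\mu_i\le pc+(1-c)\tau=s$, so $\W(s)$ is nonempty. Number the subsets so
that $\tau_1^*\ge\cdots\ge\tau_k^*$. By (\ref{eq:wstar}),
$w_1^*\le\cdots\le w_k^*$. Fix $j$. The function
\begin{equation}
\sum_{i\le j}\tau_i(w)=d-\sum_{i>j}\tau_i(w)
\end{equation}
is nonincreasing in $w_{j+1},\ldots,w_k$ by its first form, and
nondecreasing in $w_1,\ldots,w_j$ by its second. So it does not decrease
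when all coordinates of $w^*$ are moved to $w_j^*$. This gives
$\sum_{i\le j}\tau_i^*\le\sum_{i\le j}\tau_i$ for every $j$, with equality
for $j=k$. Therefore $(\tau_i)$ majorizes $(\tau_i^*)$, and in particular
$\max_i\tau_i^*\le\tau$. Karamata's inequality for the convex function
$x/(s-x)$ proves (b).

(c) We may assume $s'\le p$, because $F$ vanishes on $[p,\infty)$. Let $w$
be the greatest element of $\W(s')$, which is the all ones vector if
$s'=p$. By the above, $\mu_i(w)=s'$ and $\tau_i(w)\le\tau$. For
$t=(s-\tau)/(s'-\tau)\in(0,1]$,
\begin{equation}
\mu_i(tw)=t\mu_i(w)+(1-t)\tau_i(w)\le ts'+(1-t)\tau=s .
\end{equation}
So $tw\in\W(s)$, and $d+F(s)\le\mtr[X^TXM_{tw}^{-1}]=(d+F(s'))/t$.
\end{proof}

\section{Proof of Remark \ref{rem:partition}}

\begin{proof}
Let $1\ge\ell_1\ge\cdots\ge\ell_n\ge0$ be the leverage scores of the
points, which sum to $d$. Give subset $i$ the points $i,i+k,i+2k,\ldots$.
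Then $\tau_1\ge\cdots\ge\tau_k$, so $\tau_k\le d/k$. Also
$\tau_1\le\ell_1+\tau_k$, because $\ell_{jk+1}\le\ell_{jk}$ for $j\ge1$.
Hence $\tau\le d/k+1$, and (\ref{eq:balanced}) follows from
(\ref{eq:explicit}).

Under a random partition, $\tau_i$ is a sum of $p$ scores sampled without
replacement. By \cite[Theorem 4]{hoeffding}, the mean of a continuous convex
function of this sum is at most its mean under sampling with replacement.
Let $u=d/k$. For $\eta\in(0,1)$, the bounds $e^{\eta\ell}\le1+(e^\eta-1)\ell$
on $[0,1]$ and $e^\eta-1\le\eta/(1-\eta)$ give
\begin{equation}
\E e^{\eta\tau_i}\le\Big(1+(e^\eta-1)\frac dn\Big)^p
\le\exp\Big(\frac{\eta u}{1-\eta}\Big).
\end{equation}
For $t>u$, Markov's inequality with $\eta=1-\sqrt{u/t}$ yields
$\Pr(\tau_i\ge t)\le\exp(-(\sqrt t-\sqrt u)^2)$. Take
$\sqrt t=\sqrt u+\sqrt{\ln(k/\delta)}$ and a union bound over the $k$ subsets.
\end{proof}

\section{Supporting Claims for Theorem \ref{thm:minimax}}

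All designs in $\mathcal X$ have the same Gram matrix, which we again take
to be $I_d$.

\begin{claim}
\label{c:bayes}
Let $X^TX=I_d$ and let $\Pi$ be a fixed orthogonal projection on $\R^n$.
Let $\al_*\sim N(0,\sigma^2I_d/\la)$ be independent of
$E\sim N(0,\sigma^2I_n)$. Every measurable function $\hal$ of $\Pi Y$
satisfies
\begin{equation}
\E[L(\hal)-L(\hal_*)]\ge
\sigma^2\big((1+\la)^2\mtr(\la I_d+X^T\Pi X)^{-1}-(1+\la)d\big).
\end{equation}
\end{claim}
\begin{proof}
We have $Y\sim N(0,\sigma^2K)$ with $K=I_n+XX^T/\la$. If $V$ is the range
of $\Pi$, the conditional covariance of $Y$ given $\Pi Y$ is
$\sigma^2(K-KJ_K(V)K)$. Since $L(\hal)-L(\hal_*)=\|\hal-X^TY\|^2$ and the
conditional mean minimizes the mean squared error,
\begin{equation}
\E[L(\hal)-L(\hal_*)]\ge\sigma^2\mtr[X^TKX-X^TKJ_K(V)KX].
\end{equation}
Now $KX=\frac{1+\la}{\la}X$, and the first identity in (\ref{eq:XJX}) holds
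for any projection. So the trace equals
\begin{equation}
\frac{1+\la}{\la}\,d-\frac{(1+\la)^2}{\la^2}
\big(\la d-\la^2\mtr(\la I_d+X^T\Pi X)^{-1}\big),
\end{equation}
which simplifies to the stated expression.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Extend the row space of each $R_i$ to dimension $m$ by a fixed measurable
rule, and let $\Pi_i$ project onto the result. Put
$\Pi=\diag(\Pi_1,\ldots,\Pi_k)$. Draw independent uniformly random
orthogonal matrices $O_i$, let $X'$ have subsets $O_iX_i$, and draw $\al_*$
from the prior in Claim \ref{c:bayes}. Given $X'$ and the $R_i$, the
estimator is a function of $\Pi Y$, so that claim applies. Given the $R_i$,
the matrices $O_i^T\Pi_iO_i$ are independent uniformly random projections
of rank $m$. Hence $X'^T\Pi X'$ has the law of $M$. A supremum is at least
an average, so for every $\la>0$ the supremum in the theorem is at least
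\begin{equation}
\sigma^2\big((1+\la)^2\,\E\mtr(\la I_d+M)^{-1}-(1+\la)d\big).
\end{equation}
As $\la\to0$, the expectation increases to $\E\mtr M^{-1}$. By Claim
\ref{c:loss}, the whole expression tends to $B_\ga$.
\end{proof}

\end{document}
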